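# INERTIAL RELAXED CQ ALGORITHMS WITH OUTDATED HALF-SPACES: EXACT CONVERGENCE CRITERIA AND A LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial relaxed CQ algorithms of Dang, Sun and Xu build two half-spaces at one point and apply them at a later one. We determine how far this lag can be extended on a prescribed schedule that uses the half-spaces in their order of construction. We assume a consistent problem, constraint functions that are Lipschitz on bounded sets, safeguarded inertia and nonsummable relaxation parameters. The schedule and the relaxation parameters give the $j$-th pair of half-spaces a weight $w_j$ and a backlog $M_j$. Weak convergence is guaranteed in all Hilbert spaces if and only if $\sup_j M_j<\infty$. Convergence is guaranteed in all finite dimensions if and only if $\sum_j w_j/(1+M_j)^2=\infty$. Both counterexamples use suitably chosen subgradients; the first covers every safeguarded inertial rule, and the second has zero inertia. For a constant lag $m\ge1$, a constant relaxation $\alpha$ and the step size $1/\|A\|^2$, the worst-case number of iterations needed for a small relative accuracy $\varepsilon$ from a distant start has exact order $(1+\alpha m)^2/(\alpha\varepsilon^2)$.

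*2020 Mathematics Subject Classification.* Primary: 65K05, 47J25; Secondary: 90C25.

*Key words and phrases.* Split feasibility problem, relaxed CQ algorithm, inertial technique, unbounded delay, lower bound.

## 1. Introduction

Let $H^1,H^2$ be real Hilbert spaces, $A:H^1\to H^2$ a nonzero bounded linear operator, and $c,q$ real-valued convex functions. The split feasibility problem (SFP) of Censor and Elfving [3] asks for a point $x$ with

$$x\in C=\{c\le0\},\qquad Ax\in Q=\{q\le0\}. \tag{1.1}$$

Byrne's CQ algorithm [2] projects onto $C$ and $Q$. Yang [18] replaced these sets by half-spaces $C_k\supset C$ and $Q_k\supset Q$, obtained by linearizing $c$ and $q$. Dang, Sun and Xu [6] added the inertia of Alvarez and Attouch [1] and a Krasnoselski–Mann relaxation:

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kP_{C_k}\big(y^k-\gamma A^*(I-P_{Q_k})Ay^k\big). \tag{1.2}$$

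Their weak convergence theorems concern $\alpha_k\equiv1$ and $\inf\alpha_k>0$, under a safeguard on the inertial term.

In (1.2) the half-spaces lag behind: they are built at $x^k$ but act on $y^k$. A half-space containing $C$ never becomes invalid, so much longer lags might seem harmless. They would allow subgradients to be computed in the background while the iteration continues. We ask how much lag the convergence theorems of [6] can bear, and at what cost.

Earlier results on outdated information give sufficient conditions. Combettes and Eckstein [5] project the current iterate onto half-spaces built from old data, under bounded delays. Heaton and Censor [10] prove weak convergence of a fixed point iteration for delays at most $\tau$ and relaxations below $1/(2\tau+1)$. For deterministic unbounded delays, Hannah and Yin [8] obtain convergence along subsequences of bounded delay. Asynchronous level bundle methods [12] retain many linearizations at once. We know of no necessary and sufficient condition, or matching complexity bounds, for (1.2) with lags.

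Our answers depend on how much other work is done while a pair of half-spaces waits. Let $w_j$ be the sum of the $\alpha_k$ over the steps that use the $j$-th pair, truncated at $1$. Let $M_j$ be the total weight of the pairs in use from the construction of the $j$-th pair through its own use. Under the assumptions of Section 3.1, which include a prescribed order-preserving schedule and $\sum\alpha_k=\infty$, we prove the following.

1. Weak convergence is guaranteed in all Hilbert spaces exactly when $\sup M_j<\infty$. Otherwise every safeguarded inertial rule fails on some problem, for suitable subgradients.
2. Convergence is guaranteed in all finite dimensions exactly when $\sum w_j/(1+M_j)^2=\infty$. Otherwise the method fails in $\mathbb R^{28}$, with $\theta_k\equiv0$ and suitable subgradients.
3. For lag $m\ge1$, relaxation $\alpha$ and $\gamma=1/\|A\|^2$, the worst-case complexity has order $(1+\alpha m)^2/(\alpha\varepsilon^2)$, for small $\varepsilon$ and a distant start. The lower bound holds in $\mathbb R^4$ for all safeguarded inertial parameters.

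Several ingredients have precedents. The basic estimates are of quasi-Fejér type [4], and the series in the second result is related to Tseng's quasi-cyclic condition [17]. Inequalities like Lemma 2.5 were studied by Kirchheim, Kopecká and Müller [13]. Slow rotation into new dimensions goes back to Genel and Lindenstrauss [7] and Hundal [11]. The angle $\pi/(2m+1)$ in Section 5 is the critical frequency of the delay equation of Levin and May [15].

Section 2 collects the tools. Section 3 states the algorithm and proves that the two conditions are sufficient. Section 4 proves that they are necessary, and Section 5 treats constant lags.

## 2. Preliminaries

We write $L=\|A\|^2$ and $t_+=\max\{t,0\}$, fix $\gamma\in(0,2/L)$, and define $\kappa\ge1$ by

$$\kappa^2=\frac{\max\{2,\,1/(\gamma L)\}}{2-\gamma L}.$$

An interval of indices is a finite set of consecutive positive integers. Given weights $w_j>0$, we put $w(J)=\sum_{j\in J}w_j$.

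**Lemma 2.1** (Opial [16]). *Let $S$ be a nonempty subset of a Hilbert space. If $\|x^k-z\|$ converges for each $z\in S$ and all weak cluster points of $\{x^k\}$ belong to $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

The next lemma is the $L^2$ maximal theorem, applied to a step function with steps of lengths $w_j$.

**Lemma 2.2** (Hardy–Littlewood [9]). *Let $f_j\ge0$ and $f_j^*=\sup_{J\ni j}w(J)^{-1}\sum_{i\in J}w_if_i$, where $J$ ranges over intervals. If $\sum w_jf_j^2<\infty$, then $\sum w_j(f_j^*)^2<\infty$.*

**Lemma 2.3.** *If nonnegative numbers satisfy $s_{k+1}^2\le(s_k+\zeta_k)^2-\Delta_k$, then for $N\ge l$,*

$$s_N^2+\sum_{k=l}^{N-1}\Delta_k\le\Big(s_l+\sum_{k=l}^{N-1}\zeta_k\Big)^2.$$

*Proof.* Use induction on $N$, and write the right side as $B_N^2$. The left side increases by at most $2s_N\zeta_N+\zeta_N^2$, which is at most $B_{N+1}^2-B_N^2$ because $s_N\le B_N$. □

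For nonempty closed convex sets $C'\subset H^1$ and $Q'\subset H^2$, put

$$r(y)=(I-P_{Q'})Ay,\qquad Uy=y-\gamma A^*r(y),\qquad T=P_{C'}U,\qquad n(y)=Uy-Ty,$$

$$T_\alpha=(1-\alpha)I+\alpha T,\qquad D(y)=\big(\sqrt{\gamma(2-\gamma L)}\,r(y),\ n(y)\big)\in H^2\times H^1.$$

**Lemma 2.4.** *For $\alpha\in(0,1]$ and all $y,y'$,*

$$\|T_\alpha y-T_\alpha y'\|^2\le\|y-y'\|^2-\alpha\|D(y)-D(y')\|^2, \tag{2.1}$$

$$\max\{\|Ty-y\|,\ \|r(y)\|/\|A\|\}\le\kappa\|D(y)\|. \tag{2.2}$$

*Proof.* Firm nonexpansiveness of $I-P_{Q'}$ and of $P_{C'}$ gives

$$\|Uy-Uy'\|^2\le\|y-y'\|^2-\gamma(2-\gamma L)\|r(y)-r(y')\|^2,$$

$$\|Ty-Ty'\|^2\le\|Uy-Uy'\|^2-\|n(y)-n(y')\|^2.$$

Convexity of $\|\cdot\|^2$ yields (2.1). For the first bound in (2.2), apply the Cauchy–Schwarz inequality to $\|Ty-y\|\le\gamma\sqrt L\|r(y)\|+\|n(y)\|$. The second follows from the definition of $D$. □

The following estimate does not deteriorate when one pair of half-spaces is used many times.

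**Lemma 2.5.** *Let each of $C',Q'$ be a half-space or the whole space. If $u^0\in C'$ and $u^{k+1}=T_{\alpha_k}u^k$ with $\alpha_k\in(0,1]$, then*

$$\|u^N-u^0\|\le2\kappa\Big(\sum_{k<N}\alpha_k\|D(u^k)\|^2\Big)^{1/2}.$$

*Proof.* All $u^k$ lie in $C'$, so the sequence is constant once $r(u^k)=0$. We may therefore assume $r(u^k)\ne0$ for $k\le l:=N-1$. These vectors are positive multiples of the outer normal $\eta$ of $Q'$. Hence

$$\langle A^*r(u^k),u^k-u^l\rangle=\|r(u^k)\|\big(\|r(u^k)\|-\|r(u^l)\|\big)\le\|r(u^k)\|^2.$$

Suppose that some $n(u^k)$ is nonzero. It is a positive multiple of the outer normal $\xi$ of $C'$. Since $u^k\in C'$ and $Uu^k\notin C'$, we have $\langle\xi,A^*\eta\rangle<0$. Then $\langle\xi,Tu\rangle\ge\langle\xi,u\rangle$ for every $u\in C'$, so $\langle\xi,u^k\rangle$ is nondecreasing.

In all cases, then, $\langle n(u^k),u^k-u^l\rangle\le0$ for $k\le l$. Consequently

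$$\|u^k-u^l\|^2-\|u^{k+1}-u^l\|^2\le2\langle u^k-u^{k+1},u^k-u^l\rangle\le2\alpha_k\gamma\|r(u^k)\|^2\le\kappa^2\alpha_k\|D(u^k)\|^2.$$

Sum over $k<l$, and bound the last step $\|u^N-u^l\|$ by (2.2). □

## 3. The lagged inertial relaxed CQ algorithm and its convergence

### 3.1. The algorithm

Every problem considered below satisfies two assumptions.

(1) The solution set $S$ of (1.1) is nonempty.

(2) The functions $c$ and $q$ are Lipschitz on bounded sets. This is automatic in finite dimensions.

A *schedule* consists of integers $1=a_1<a_2<\cdots$ and $1=b_1<b_2<\cdots$ with $a_j\le b_j$. The $j$-th pair of half-spaces is built at the *anchor* $x^{a_j}$:

$$C_j=\{x: c(x^{a_j})+\langle\xi^j,x-x^{a_j}\rangle\le0\},\qquad \xi^j\in\partial c(x^{a_j}),$$

$$Q_j=\{h: q(Ax^{a_j})+\langle\eta^j,h-Ax^{a_j}\rangle\le0\},\qquad \eta^j\in\partial q(Ax^{a_j}).$$

It is used in the steps $b_j\le k<b_{j+1}$, which form *run $j$*.

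**Algorithm 3.1.** Fix a schedule, a number $\theta\in[0,1)$, and $\alpha_k\in(0,1]$ with $\sum\alpha_k=\infty$. Choose $x^0,x^1\in H^1$. For $k$ in run $j$, set $y^k=x^k+\theta_k(x^k-x^{k-1})$ and

$$x^{k+1}=(1-\alpha_k)y^k+\alpha_kP_{C_j}\big(y^k-\gamma A^*(I-P_{Q_j})Ay^k\big),$$

where

$$0\le\theta_k\le\theta,\qquad \zeta_k:=\theta_k\|x^k-x^{k-1}\|\le k^{-2}. \tag{3.1}$$

The safeguard of [6, Theorem 3.1] implies (3.1), and the schedule $a_j=b_j=j$ gives (1.2).

Let $\sigma(j)$ be the index of the run containing step $a_j$. Then $\sigma$ is nondecreasing, $\sigma(j)\le j$, and $\sigma(j)\to\infty$. Define the *weight* $w_j$ and the *backlog* $M_j$ by

$$w_j=\min\Big\{1,\sum_{b_j\le k<b_{j+1}}\alpha_k\Big\},\qquad I_j=\{\sigma(j),\dots,j\},\qquad M_j=w(I_j). \tag{3.2}$$

These numbers do not depend on the problem, and $\sum w_j=\infty$.

### 3.2. Asymptotic convergence

Let $D_k=\|D(y^k)\|$, where $D$ is formed with the pair used at step $k$. Every $z\in S$ satisfies $Tz=z$ and $D(z)=0$. Lemmas 2.3 and 2.4 therefore give, for $N\ge l$,

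$$\|x^N-z\|^2+\sum_{k=l}^{N-1}\alpha_kD_k^2\le\Big(\|x^l-z\|+\sum_{k\ge l}\zeta_k\Big)^2. \tag{3.3}$$

Thus $\|x^k-z\|$ converges and $\sum\alpha_kD_k^2<\infty$, whatever the schedule.

Put $\operatorname{res}(x)=\max\{c(x),q(Ax),0\}$, and let $G$ bound all $\|\xi^j\|$ and $\|A\|\|\eta^j\|$. We have $c(x^{a_j})\le\|\xi^j\|\operatorname{dist}(x^{a_j},C_j)$, and similarly for $q$. By (2.2),

$$\operatorname{res}(x^{a_j})\le G\big(\kappa D_k+\|y^k-x^{a_j}\|\big)\quad\text{for every }k\text{ in run }j. \tag{3.4}$$

With sums taken over run $j$, define $f_j\ge0$ and $Z_j$ by

$$w_jf_j^2=\sum\alpha_kD_k^2,\qquad Z_j=\sum\zeta_k.$$

Both $\sum w_jf_j^2$ and $\sum Z_j$ are finite. In this section $K$ denotes constants depending only on $\gamma L$.

**Lemma 3.1.** *Run $j$ contains a step $l$ with $D_l\le f_j$, and*

$$\operatorname{diam}\{x^k:b_j\le k\le b_{j+1}\}\le K(w_jf_j+Z_j).$$

*Proof.* Take the shortest initial part of the run on which $\sum\alpha_k\ge w_j$. It contains a step $l$ with $D_l\le f_j$, and its sum of $\alpha_k$ is at most $2w_j$. By (2.2) and the Cauchy–Schwarz inequality, the path over this part has length at most $\sqrt2\kappa w_jf_j+Z_j$.

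If the run is longer, then $w_j=1$. Set $u^l=P_{C_j}y^l$ and $u^{k+1}=T_{\alpha_k}u^k$ for the rest of the run. We have $\|x^l-u^l\|\le\kappa f_j+\zeta_l$. With $B=\kappa f_j+2Z_j$, Lemmas 2.3 and 2.4 give

$$\|x^k-u^k\|\le B,\qquad \sum\alpha_k\|D(y^k)-D(u^k)\|^2\le B^2.$$

Hence $\sum\alpha_k\|D(u^k)\|^2\le(f_j+B)^2$. Lemma 2.5 gives $\|u^k-u^l\|\le2\kappa(f_j+B)$, and the assertion follows. □

Combining Lemma 3.1 with (3.4), we obtain

$$\operatorname{res}(x^{a_j})\le KG\Big(f_j+\sum_{i\in I_j}(w_if_i+Z_i)\Big). \tag{3.5}$$

**Theorem 3.1.** *Let $\{x^k\}$ be generated by Algorithm 3.1 under assumptions (1) and (2).*

*(i) If $\sup_jM_j<\infty$, then $\{x^k\}$ converges weakly to a solution of (1.1).*

*(ii) If $H^1$ is finite dimensional and $\sum_jw_j/(1+M_j)^2=\infty$, then $\{x^k\}$ converges to a solution of (1.1).*

*Proof.* (i) Let step $k$ lie in run $i$. Let $J$ be the shortest interval starting at $i$ with $w(J)\ge1$, so that $w(J)\le2$. Choose $j=j(k)\in J$ with

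$$f_j^2\le\sum_{l\in J}w_lf_l^2.$$

The interval $I_j\cup J$ has bounded weight, and its left end tends to infinity with $k$. Thus $f_j\to0$, and the Cauchy–Schwarz inequality gives

$$\sum_{l\in I_j\cup J}(w_lf_l+Z_l)\to0.$$

By (3.5) and Lemma 3.1, $\operatorname{res}(x^{a_j})\to0$ and $\|x^k-x^{a_j}\|\to0$. Since $\operatorname{res}$ is weakly lower semicontinuous, every weak cluster point of $\{x^k\}$ lies in $S$. Apply Lemma 2.1.

(ii) Suppose $\liminf\operatorname{res}(x^{a_j})>0$. The right side of (3.5) is at most $KG(1+M_j)f_j^*+o(1)$. Hence $1/(1+M_j)=O(f_j^*)$, and Lemma 2.2 contradicts the hypothesis. So some cluster point $z$ lies in $S$. The convergent sequence $\|x^k-z\|$ then has limit zero. □

**Remark 3.1.** If $a_j=b_j$, then $M_j\le1$. The half-spaces may therefore be refreshed arbitrarily rarely, provided each new pair is used at once. In particular, the age of a half-space is not itself an obstacle.

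## 4. Necessity of the two conditions

In this section $\gamma$, $L$, the schedule and $\{\alpha_k\}$ are arbitrary but fixed, subject to Section 3.1.

### 4.1. A reduction

Let $g$ be a Lipschitz convex function on a Hilbert space $X$, with $\{g\le0\}\ne\emptyset$. Fix $0<\beta<\min\{1,\gamma L\}$, and take

$$H^1=H^2=X\times\mathbb R,\qquad A(x,\tau)=(\sqrt{\beta/\gamma}\,x,\sqrt L\,\tau),\qquad c\equiv-1,\qquad q(h,\tau)=g(\sqrt{\gamma/\beta}\,h).$$

Then $\|A\|^2=L$ and $q(A(x,\tau))=g(x)$. If the coordinate $\tau$ starts at zero, it stays there, and Algorithm 3.1 becomes

$$x^{k+1}=y^k-\lambda_k\frac{\ell(y^k)_+}{\|\nabla\ell\|^2}\nabla\ell,\qquad\lambda_k=\beta\alpha_k. \tag{4.1}$$

The *cut* $\ell$ of run $j$ may be any affine minorant of $g$ that is *active*, meaning equal to $g$, at $x^{a_j}$.

Without inertia, consecutive steps with the same cut move along a segment. They act as one step with parameter $\Lambda=1-\prod(1-\lambda_k)$. If their $\alpha_k$ sum to at least $w\in(0,1]$, then

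$$\beta w/2\le1-e^{-\beta w}\le\Lambda<1. \tag{4.2}$$

These steps carry a given point $p$ to a given point $p'\ne p$ when the cut is a positive multiple of

$$\ell[p,p',\Lambda](x)=\langle p-p',x-p\rangle+\|p-p'\|^2/\Lambda. \tag{4.3}$$

We shall prescribe paths by (4.3). The main task is to make each cut active at its earlier anchor.

### 4.2. Hilbert spaces

An *inertial rule* selects $\theta_k$ as a function of $k,x^0,\dots,x^k$, subject to (3.1).

**Theorem 4.1.** *Suppose $\sup_jM_j=\infty$. For every inertial rule there are a consistent SFP in $\ell^2$, with $C=H^1$ and $q$ Lipschitz, starting points, and a choice of subgradients for which Algorithm 3.1 does not converge weakly.*

The orbit will make infinitely many excursions. Each uses only cuts built before it begins, so it ends before any cut built along the way can act.

Fix $\nu\in(\theta,1)$, and take $\beta$ so small that $(1-\beta)\big(1-\theta(1/\nu-1)\big)>\nu$. For a recursion $t_{k+1}=(1-\lambda)(t_k+\theta_k(t_k-t_{k-1}))$ with $\lambda\in[0,\beta]$, this gives

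$$0<\nu t_{k-1}\le t_k\le t_{k-1}\quad\Longrightarrow\quad0<\nu t_k\le t_{k+1}\le t_k. \tag{4.4}$$

Let $e_*,e_0,e_1,\dots$ be an orthonormal basis of $X$.

**Definition 4.1.** A *configuration of order $n$* consists of a finite family $\mathcal F$ of nonconstant affine functions, an orbit of (4.1) for $g=\max\mathcal F$, a point $o$, and a number $\rho>0$. The orbit follows the given rule and takes its cuts from $\mathcal F$. With

$$z=o+\rho e_n,\qquad t(x)=\langle e_{n-1},x-o\rangle,\qquad t_k=t(x^k),$$

we require the following.

(a) All gradients have norm at most $1$ and lie in $\operatorname{span}\{e_*,e_0,\dots,e_n\}$, and $g(x^k)>0$ for all $k$.

(b) One member $\ell_0$ is a positive multiple of $t$. All the others are negative at both $o$ and $z$.

(c) $x^k\to z$. For all large $k$, step $k$ uses $\ell_0$ and $0<\nu t_k\le t_{k+1}\le t_k$.

**Lemma 4.1.** *Suppose $\sup M_j=\infty$. Given a configuration of order $n$, an integer $N$ and $\delta>0$, there is a configuration of order $n+1$ with*

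$$\mathcal F'\supset\mathcal F,\qquad\|o'-o\|<\delta,\qquad|\rho'-\rho|<\delta.$$

*It has the same iterates up to $x^N$ and the same cuts at these iterates. For some $k>N$, its orbit satisfies $\langle x^k-o,e_*\rangle>\rho/4$.*

*Proof.* Translate so that $o=0$, and write $(x_1,x_2,x_3)$ for $x_1e_n+x_2e_*+x_3e_{n+1}$.

*Step 1: the intended path.* For $0\le s\le\Theta<\pi/2$ and $0<\mu<1$, put

$$p(s)=\big(\cos s,\ \sin s\sin(\Theta-s),\ \sin s\cos(\Theta-s)\big),\qquad\Gamma(s)=\rho\exp(-\mu s)\,p(s).$$

Then $\|p(s)\|=1$, $\Gamma(0)=z$ and $\Gamma(\Theta)=(h,0,\rho')$ with $h>0$. Take $\Theta$ near $\pi/2$ and $\mu$ small, so that $|\rho'-\rho|<\delta$ and the second coordinate of $\Gamma(\Theta/2)$ exceeds $\rho/3$. Let

$$\Sigma=\{(x_1,0,\rho'):0\le x_1\le(1-\beta/2)h\}.$$

For $x\in\Sigma$ we have $\|x\|<\|\Gamma(s)\|$ and

$$\langle p'(s),x\rangle=-x_1\sin s+\rho'\cos(2s-\Theta)\ge-h\sin\Theta+\rho'\cos\Theta=0.$$

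Therefore, for all $x\in\Sigma\cup\{0\}$,

$$\langle-\Gamma'(s),x-\Gamma(s)\rangle=\|\Gamma(s)\|\Big[\mu\big(\langle p(s),x\rangle-\|\Gamma(s)\|\big)-\langle p'(s),x\rangle\Big]<0.$$

Put $p_i=\Gamma(i\Theta/m)$ for a large even $m$. By compactness, every function $\ell[p_{i-1},p_i,\Lambda_i]$ with $1\le i\le m$ and $\Lambda_i\in[\beta/2,1]$ is negative on $\Sigma\cup\{0\}$.

These functions are positive at $z$. Indeed,

$$\frac{d}{ds}\|\Gamma(s)-z\|^2\ge2\rho^2\exp(-\mu s)\big(\sin s-\mu(1-\cos s)\big)\ge0,$$

and so

$$2\ell[p_{i-1},p_i,\Lambda_i](z)\ge\|p_i-z\|^2-\|p_{i-1}-z\|^2+\|p_i-p_{i-1}\|^2>0.$$

Divide them by their values at $z$ to obtain $\phi_1,\dots,\phi_m$, and set $\phi_{m+1}=\langle e_n,\cdot\rangle/\rho$. All estimates below are uniform in the $\Lambda_i\in[\beta/2,1]$.

The members of $\mathcal F\setminus\{\ell_0\}$ are negative on $[0,z]$ and do not depend on the coordinate $x_3$. Hence we can fix $0<\delta'<\min\{\delta,\rho/12,\beta h/4\}$ such that these members and $\phi_1,\dots,\phi_m$ are at most $-\delta'$ on the open $\delta'$-neighborhood $V$ of $\Sigma\cup\{0\}$.

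*Step 2: making the cuts active.* Along the old orbit,

$$x^{k+1}-x^k=-(t_k-t_{k+1})(e_{n-1}+o(1)). \tag{4.5}$$

To see this, consider large $k$. The part of the increment orthogonal to $e_{n-1}$ is multiplied by $\theta_k$ at step $k$, whereas $t_k-t_{k+1}>\theta_k(t_{k-1}-t_k)$. The ratio of the norm of that part to $t_k-t_{k+1}$ is thus nonincreasing. A positive limit would imply $t_k=O(\theta^k)$, contradicting $t_{k+1}\ge\nu t_k$.

We now choose a small $\eta>0$, and afterwards a large $j$ with $M_j\ge2m+2$. Divide the runs $\sigma(j)+1,\dots,j$ into consecutive groups $B_1,\dots,B_{m+1}$, each of weight at least $1$. Let $\Lambda_i$ be the parameter of the steps in $B_i$, and let $k_i$ be the anchor time of its first run. All anchors of these groups precede the time $K_0=b_{\sigma(j)+1}$ at which $B_1$ begins. Moreover $k_1\to\infty$ as $j\to\infty$.

Add to $\mathcal F$ the functions

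$$\ell_i=W\psi_i,\qquad\psi_i=\phi_i+\eta(m+1-i)\,t+c_i,\qquad1\le i\le m+1.$$

Here $c_{m+1}=0$, while $c_m,\dots,c_1$ and $W$ are determined on the old orbit by

$$\psi_i(x^{k_{i+1}})=\psi_{i+1}(x^{k_{i+1}})\quad(1\le i\le m),\qquad W\psi_1(x^{k_1})=\ell_0(x^{k_1}).$$

As $j\to\infty$, we have $c_i\to0$ and $W\to0^+$. In particular the new gradients have norm at most $1$.

By (4.5), there is $k_0>N$, independent of the large $j$, such that each difference $\ell_i-\ell_{i+1}$, $0\le i\le m$, decreases along the old orbit for $k\ge k_0$. This difference vanishes at $k=k_{i+1}$. We may also assume that all members of $\mathcal F\setminus\{\ell_0\}$ are negative at $x^k$ for $k\ge k_0$. With $k_{m+2}=\infty$, it follows that

$$\ell_i\text{ is active in }\mathcal F'\text{ at the old iterate }x^k\quad\text{for }k_i\le k<k_{i+1},\quad 0\le i\le m+1.$$

At the finitely many iterates with $k<k_0$, the new members lie below $g(x^k)>0$ once $W$ is small.

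We may therefore keep the old cuts for the runs up to $\sigma(j)$, which leaves the orbit unchanged through $x^{K_0}$. We assign $\ell_i$ to every run in $B_i$. For later runs we take any member of $\mathcal F'$ active at the anchor. From now on $\{x^k\}$ denotes this new orbit.

*Step 3: the excursion.* Suppose first that there is no inertia, that $\eta=c_i=0$, and that $x^{K_0}=z$. Then the groups trace the polygon $p_0,\dots,p_m$ and end at $((1-\Lambda_{m+1})h,0,\rho')\in\Sigma$.

The effect of a group depends continuously on its cut and starting point. Each step with a given cut is nonexpansive, so inertia changes the path by at most $\sum_{k\ge K_0}k^{-2}$. For small $\eta$ and then large $j$, the actual orbit thus stays within $\delta'/2$ of the intended one up to time $K_1=b_{j+1}$. We may also assume that $\ell_1,\dots,\ell_m$ are negative on $V$. The passage near $p_{m/2}$ gives $\langle x^k,e_*\rangle>\rho/4$.

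Without inertia, the first group lowers $t$ by

$$\Lambda_1\psi_1(x^{K_0})\,\eta m/\|\nabla\psi_1\|^2,$$

and no group raises it. This amount stays bounded away from zero as $j\to\infty$, while $t(x^{K_0})$ and the effect of inertia tend to zero. For large $j$ we therefore have

$$t(x^{K_1})<-\sum_{k\ge K_1}k^{-2},\qquad\sum_{k\ge K_1}k^{-2}<\delta'/2. \tag{4.6}$$

*Step 4: the new limit.* Put $t'_k=\langle e_n,x^k\rangle$. It is at least $h/2$ from time $K_0$ to the start of $B_{m+1}$, and it decreases overall during that group. At the first step of the group with $t'_{k+1}\le t'_k$, we have $t'_k\ge h/2$. For large $j$ this gives

$$t'_{k+1}\ge(1-\beta)(t'_k-k^{-2})\ge\nu t'_k.$$

By (4.4), the inequalities $0<\nu t'_k\le t'_{k+1}\le t'_k$ persist as long as each step either uses $\ell_{m+1}$ or leaves $y^k$ unchanged.

On $V\cap\{t<0\}$, every member except $\ell_{m+1}$ is negative. By induction, $x^k$ and $y^k$ stay in this set for $k\ge K_1$. Indeed, their $e_n$-coordinate remains in $(0,t'_{K_1}]$, and their other coordinates move only by inertia, which (4.6) controls.

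Hence $\ell_{m+1}$ is the only active member at these iterates, and all late steps use it. Since $\sum\lambda_k=\infty$, we get $t'_k\to0$. The orbit converges to a point $z'$ with $\langle e_n,z'\rangle=0$ and $\|z'-\rho'e_{n+1}\|<\delta'$. Also $\ell_{m+1}(x^k)>0$ for all $k\ge K_0$. Conditions (a)–(c) now hold with $o'=z'-\rho'e_{n+1}$ and with $\ell_{m+1}$ as the distinguished member. □

*Proof of Theorem 4.1.* By (4.4), the data

$$\mathcal F_1=\{\langle e_0,\cdot\rangle\},\qquad x^0=x^1=e_0+e_1,\qquad o_1=0,\qquad\rho_1=1$$

give a configuration of order $1$. Apply Lemma 4.1 repeatedly, with $\delta=4^{-n}$ at stage $n$. Choose $N=N_n\to\infty$ large enough to preserve the earlier excursions and a new iterate within $1/n$ of $z_n=o_n+\rho_ne_n$.

The points $o_n$ converge to some $o_\infty$, and $2/3\le\rho_n\le4/3$. Every member of every $\mathcal F_n$ is nonpositive at $o_\infty$. Their supremum $g$ is therefore finite, convex and $1$-Lipschitz, with $g(o_\infty)\le0$.

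Each preserved cut stays active in all later families, so the limiting sequence is an orbit of (4.1) for $g$. Since $z_n\rightharpoonup o_\infty$, a subsequence converges weakly to $o_\infty$. But $\limsup_k\langle x^k-o_\infty,e_*\rangle\ge1/6$. □

### 4.3. Finite-dimensional spaces

**Theorem 4.2.** *Suppose $\sum_jw_j/(1+M_j)^2<\infty$. There are a consistent SFP in $\mathbb R^{28}$, with $C=H^1$ and $q$ Lipschitz, starting points, and a choice of subgradients for which Algorithm 3.1 with $\theta_k\equiv0$ satisfies $q(Ax^{a_j})\ge1$ for all $j$. No cluster point of this sequence is a solution.*

*Proof.* The orbit will be a wave traveling around $25$ cyclically ordered coordinates.

*Step 1: the speed.* Let $I_j^\circ$ be $I_j$ without its endpoints. We construct $\delta_i>0$ such that

$$\sum_i\frac{\delta_i^2}{w_i}<\infty,\qquad\frac{\delta_i}{w_i}\to0,\qquad\sum_{i\in I_j^\circ}\delta_i\ge3\ \text{ and }\ \sum_{i\in I_j}\delta_i\le7\ \text{ for large }j. \tag{4.7}$$

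Put $f_j=1/(1+M_j)$. Let $J$ be the shortest interval starting at $j+1$ with $w(J)\ge1+M_j$, so that $w(J)\le2+M_j$. Since $\sigma$ is nondecreasing, $M_l\le M_j+w(J)$ for $l\in J$. Thus $f_l\ge f_j/3$ on $J$, and

$$\sum_{l\in J}w_lf_l\ge\frac13,\qquad\sum_{l\in J}w_lf_l^2\ge\frac{f_j}9.$$

The second inequality shows that $f_j\to0$. Since $\sum w_j=\infty$, also $f_j^*\to0$. The first inequality, averaged over $I_j\cup J$, gives $f_i^*\ge f_j/6$ for $i\in I_j$.

Choose $j_1$ with $M_j\ge5$ for $j\ge j_1$. For these $j$ we have $w(I_j^\circ)\ge(1+M_j)/2$, so the numbers $\delta_i=36w_if_i^*$ satisfy $\sum_{I_j^\circ}\delta_i\ge3$. They also have the first two properties in (4.7), by Lemma 2.2 and $f_i^*\to0$.

Now lower $\delta_1,\delta_2,\dots$ in turn, as far as these inequalities and nonnegativity allow. Each index occurs in finitely many inequalities. Hence every $i$ with $\delta_i>0$ ends up in some $I_l^\circ$ whose sum is exactly $3$.

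Both ends of $I_l^\circ$ are nondecreasing in $l$, so $I_l^\circ$ meets $I_j^\circ$ in an initial or a final segment of $I_j^\circ$. The positive terms of $I_j^\circ$ are thus covered by two segments, each of sum at most $3$. Finally add $2^{-i}w_i$ to $\delta_i$. Since $\delta_i\to0$ and $\sigma(j)\to\infty$, (4.7) follows.

*Step 2: the wave.* Define $h\ge0$ by

$$h(s)^2=\int_{-\infty}^s(1-|\tau-1|)_+\,d\tau.$$

This function is nondecreasing and $1$-Lipschitz. It equals $0$ for $s\le0$ and $1$ for $s\ge2$, and $\sum_{i\in\mathbb Z}(h^2)'(s-i)=1$. For $\varphi\le\psi\le\varphi+1$, define $P(\varphi,\psi)\in[0,1]^{25}$ by

$$P(\varphi,\psi)_l=\sum_{i\equiv l\ (\mathrm{mod}\ 25)}h(\varphi-i)\,h(i+15-\psi).$$

Each sum has at most one nonzero term. As $\varphi$ and $\psi$ increase, coordinate $l$ behaves as follows.

| $\varphi-l$ modulo $25$ | $[-10,0]$ | $(0,2)$ | $[2,12]$ | $(12,15)$ |
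|---|---|---|---|---|
| coordinate $l$ | equals $0$ | increases | equals $1$ | does not increase |

Differentiation shows that $\|P(\varphi,\psi)\|^2=\text{const}+\varphi-\psi$.

Put $\Delta_j=72\delta_j^2/(\beta w_j)$. Take $j_0$ so large that $\sum_{j>j_0}\Delta_j\le1$, and that $\Delta_j\le\delta_j\le1$ and the inequalities in (4.7) hold for $j>j_0$. Set $\varphi_j=\psi_j=-3$ for $j\le j_0$, set $\varphi_{j_0+1}=\psi_{j_0+1}=0$, and let

$$\varphi_{j+1}=\varphi_j+\delta_j,\qquad\psi_{j+1}=\psi_j+\delta_j+\Delta_j\qquad(j>j_0).$$

Write $P_j=P(\varphi_j,\psi_j)$ and $d_j=P_j-P_{j+1}$, and let $\Lambda_j$ be the parameter of run $j$.

*Step 3: the cuts.* Fix $j>j_0$ and put $\phi_j=\ell[P_j,P_{j+1},\Lambda_j]$. Each argument of $P$ moves at most two coordinates at a time, so $\|d_j\|^2\le18\delta_j^2$. By (4.2),

$$\langle d_j,P_j\rangle\ge\frac{\|P_j\|^2-\|P_{j+1}\|^2}2=\frac{\Delta_j}2\ge\frac{\|d_j\|^2}{\Lambda_j}.$$

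Thus $\phi_j(0)\le0$. From (4.7) and the initial jump of size $3$,

$$\varphi_j-\varphi_{\sigma(j)+1}\ge3,\qquad\varphi_{j+1}-\varphi_{\sigma(j)}\le10.$$

Let $x$ lie on the segment $[P_{\sigma(j)},P_{\sigma(j)+1}]$. The table shows that $x_l=0$ wherever $(d_j)_l<0$, and $x_l=1$ wherever $(d_j)_l>0$. So $x$ maximizes $\phi_j$ over the whole cube. Furthermore,

$$\phi_j(x)\ge\langle d_j,x-P_{j+1}\rangle\ge\frac12\sum_{l:(d_j)_l<0}\big((P_{j+1})_l^2-(P_j)_l^2\big)=\frac{\delta_j}2.$$

Let $\ell_j$ be $\phi_j$ divided by this maximum. It is $9$-Lipschitz, nonpositive at $0$, at most $1$ on the cube, and equal to $1$ on $[P_{\sigma(j)},P_{\sigma(j)+1}]$.

*Step 4: the start.* Take $X=\mathbb R^{25}\times\mathbb R^2$, with points $(x,s,t)$, and start at $(P_{j_0},5,1)$. The runs before $j_0$ use

$$\ell_0=t/t_*,\qquad t_*=\prod_{1\le k<a_{j_0}}(1-\lambda_k).$$

Run $j_0$ uses the multiple $\ell_{j_0}$ of $\ell[(P_{j_0},5),(P_{j_0+1},0),\Lambda_{j_0}]$ that equals $1$ at $(P_{j_0},5)$. It does not depend on $t$. It is at most $1$ on the segment it traverses. It is also at most $1$ on $[0,1]^{25}\times\{0\}$, because $\langle d_{j_0},x-P_{j_0}\rangle\le25$ there. Each run $j>j_0$ uses $\ell_j$ and carries $P_j$ to $P_{j+1}$.

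Let $g$ be the supremum of all these cuts. It is convex and Lipschitz, and $g(0,s,0)\le0$ for sufficiently negative $s$. At anchors with $j<j_0$, we have $\ell_0\ge1$ and all other cuts are at most $1$. At anchors with $j\ge j_0$, all cuts are at most $1$ and $\ell_j=1$.

Every cut is therefore active at its anchor, and $g(x^{a_j})\ge1$. By (3.3), a cluster point in $S$ would be the limit of the whole sequence, which is impossible. The reduction of Section 4.1 adds the twenty-eighth coordinate. □

**Example 4.1.** Let step $k$ use the half-spaces built at time $\max\{1,k-\lfloor k^p\rfloor\}$, where $0<p<1$. Let $\alpha_k=k^{-s}$ with $0\le s\le1$. Then $w_j\asymp j^{-s}$ and $M_j\asymp j^{p-s}$. The guarantee in Hilbert spaces holds exactly for $p\le s$, and the guarantee in all finite dimensions holds exactly for $p\le(1+s)/2$. Without relaxation, the finite-dimensional threshold is a lag of $\sqrt k$.

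## 5. Iteration bounds for a constant lag

Let step $k$ use the half-spaces built at time $\max\{1,k-m\}$, where $m\ge1$. Thus $a_j=j$, and $b_j=j+m$ for $j\ge2$. We take $\alpha_k\equiv\alpha\in(0,1]$ and, as in the experiments of [6], $\gamma=1/L$.

We say that a problem and its starting points have *bounds $(G,R)$* if $c$ is $G$-Lipschitz, $q$ is $G/\|A\|$-Lipschitz, and $R\ge\max\{2,\operatorname{dist}(x^1,S)\}$.

**Theorem 5.1.** *In this setting the following statements hold.*

*(i) For every problem with bounds $(G,R)$ and every $\varepsilon>0$, the number of indices $k\ge1$ with $\operatorname{res}(x^k)>\varepsilon GR$ is at most*

$$15\,\frac{(1+\alpha m)^2}{\alpha\varepsilon^2}.$$

*(ii) For every $0<\varepsilon<\varepsilon_0(m,\alpha)$ there are a problem in $\mathbb R^4$ and starting points, with some bounds $(G,R)$, such that*

$$\operatorname{res}(x^k)>\varepsilon GR\qquad\text{for }1\le k\le\frac{(1+\alpha m)^2}{120\,\alpha\varepsilon^2}.$$

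*This holds for all inertial parameters satisfying (3.1) and all choices of subgradients.*

*Proof.* (i) Here $\kappa=\sqrt2$. Inequality (3.4) with $k=j+m$, together with (2.2), gives

$$\operatorname{res}(x^j)\le G\Big(\kappa D_{j+m}+\kappa\alpha\sum_{i=j}^{j+m-1}D_i+\sum_{i=j}^{j+m}\zeta_i\Big).$$

We have $\sum\zeta_i\le2\le R$, so (3.3) gives $\alpha\sum D_i^2\le4R^2$. By Minkowski's inequality and $m+1\le(1+\alpha m)^2/\alpha$,

$$\Big(\sum_j\operatorname{res}(x^j)^2\Big)^{1/2}\le GR\Big(\frac{2\kappa(1+\alpha m)}{\sqrt\alpha}+\sqrt{m+1}\Big)\le(2\sqrt2+1)\,GR\,\frac{1+\alpha m}{\sqrt\alpha}.$$

Since $(2\sqrt2+1)^2<15$, (i) follows.

(ii) Use Section 4.1 with $\beta=1/2$ and $\lambda=\alpha/2$. Let $X=\mathbb C\times\mathbb R$, with points $(u,s)$. We first take $\theta_k\equiv0$.

*Step 1: a spiral.* For $\omega$ slightly below $\omega_*=\pi/(2m+1)$, define positive numbers by

$$r=\frac{\sin m\omega}{\sin(m+1)\omega},\qquad\chi=\frac{\sin\omega}{\sin(m+1)\omega},$$

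$$\mu^2=\frac{(1-r)(1-\lambda\chi^{-1}\cos m\omega)}{\lambda-(1-r)},\qquad\rho=\frac{1-r}{\mu\chi}.$$

As $\omega\uparrow\omega_*$, we have $r\to1^-$, $\chi\to2\sin(\omega_*/2)\le\pi/(2m)$ and $\chi^{-1}\cos m\omega\to1/2$. Consequently $\mu,\rho\to0$ and

$$\frac{1-r}{\mu^2}\to\frac{2\lambda}{2-\lambda}\in\Big[\frac\alpha2,\frac{2\alpha}3\Big],\qquad\lim\frac\rho\mu\ge\frac{\alpha m}\pi. \tag{5.1}$$

Direct substitution gives

$$1-re^{\mathrm i\omega}=\chi e^{-\mathrm im\omega},\qquad1-r=\mu\chi\rho,\qquad\chi\rho=\lambda\,\frac{\rho\cos m\omega+\mu}{1+\mu^2}. \tag{5.2}$$

Let $g_0(u,s)=|u|+\mu s$ and $z_n=r^n(\rho e^{\mathrm in\omega},1)$. At an anchor with $u\ne0$ and $\arg u=(n-m)\omega$, the cut of $g_0$ is $\langle e^{\mathrm i(n-m)\omega},u\rangle+\mu s$. By (5.2), a step with this cut carries $z_n$ to $z_{n+1}$. Moreover $g_0(z_n)=vr^n$, where $v=\rho+\mu$.

*Step 2: entering the spiral.* Define

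$$t_1=1,\qquad t_{k+1}=t_k-\lambda\big(t_k-\tfrac12t_{\max\{1,k-m\}}\big).$$

By induction $t_k>\frac12t_{\max\{1,k-m\}}>0$, and the sequence is strictly decreasing. For $1\le k\le2m+3$, prescribe

$$x^k=\big(u_k,\ 1+\sqrt\rho\,(t_k-t_{2m+3})\big),\qquad u_k=\begin{cases}0,&k\le m+2,\\ \rho e^{\mathrm i(k-2m-3)\omega},&k\ge m+3.\end{cases}$$

Put $x^0=x^1$ and $x^{2m+3+n}=z_n$ for $n\ge0$.

Use the rescaled coordinates $u/\sqrt\rho$ and $t=t_{2m+3}+(s-1)/\sqrt\rho$. In them, the first $2m+3$ points tend to $(0,t_k)$ as $\omega\uparrow\omega_*$. Let $\ell_1=2t-1$. For $2\le j\le m+2$, let $\ell_j$ be the multiple of $\ell[x^{j+m},x^{j+m+1},\lambda]$ whose coefficient of $t$ is $2t_j$. These cuts produce the first $2m+2$ steps.

In the rescaled coordinates, $\ell_j$ tends to $2t_jt-t_j^2$, the tangent of $t^2$ at $t_j$. So for $\omega$ near $\omega_*$, the function $\ell_j$ is the unique largest of them at $x^j$. Fix $\bar t\in(t_{m+3},t_{m+2})$, and set

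$$g_1=\frac v{\bar t^{\,2}}\max_{j\le m+2}\ell_j,\qquad g=\max\{g_0,g_1\}.$$

For $\omega$ near $\omega_*$, three comparisons hold.

- If $k\le m+2$, then $g_1(x^k)/v\to t_k^2/\bar t^{\,2}>1$, while $g_0(x^k)\le v(1+o(1))$.
- If $m+3\le k\le2m+3$, then $g_1(x^k)<v\le g_0(x^k)$.
- If $|u|\le\rho$ and $0\le s\le1$, then
$$\frac{g_1(u,s)}v\le\frac{t_{2m+3}^2}{\bar t^{\,2}}+o(1)-\frac{2t_{m+2}(1-s)}{\bar t^{\,2}\sqrt\rho}<s.$$
Thus $g_1<g_0$ on the spiral, and $g(0)=0$.

The prescribed sequence is therefore the orbit of (4.1) for $g$. Near each of its points, $g$ is smooth with nonzero gradient. The Lipschitz constant of $g_1$ is $O(v/\sqrt\rho)=o(1)$, by (5.1). Hence $G=\sqrt2\operatorname{Lip}(g)\to\sqrt2$, while $\|x^1\|\to1$.

*Step 3: counting, and adding inertia.* For small $\varepsilon$, choose $\omega$ near $\omega_*$ with $v=3\varepsilon$. If $k\le1/(2(1-r))$, Bernoulli's inequality gives

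$$g(x^k)\ge vr^k\ge v/2>\varepsilon G\|x^1\|.$$

By (5.1),

$$\lim\frac{\varepsilon^2}{2(1-r)}=\lim\frac{(1+\rho/\mu)^2}{18(1-r)/\mu^2}\ge\frac{(1+\alpha m)^2}{12\pi^2\alpha},$$

and $12\pi^2<120$. This proves the required count without inertia.

Finally replace $g$ by $Bg(\cdot/B)$ and $x^1$ by $Bx^1$, and take $R=B\|x^1\|$. After division by $B$, each inertial term has norm at most $1/(Bk^2)$. Only finitely many steps are involved, and $g$ is smooth near their anchors. By continuity, the strict inequalities persist for large $B$, uniformly over all parameters satisfying (3.1). □

**Remark 5.1.** The factor $(1+\alpha m)^2/\alpha$ equals $(m+1)^2$ at $\alpha=1$ and has its minimum $4m$ at $\alpha=1/m$. The experiments in [6], which have no such lag, favor large relaxation parameters. Under a long lag, $\alpha=1$ loses a factor of order $m$ in the worst case, while $\alpha=1/m$ recovers the order $m/\varepsilon^2$ known for delayed subgradient methods [14].

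**Remark 5.2.** Keep $\alpha=1$, but build a new pair only after the previous one has arrived, so that $a_j=b_{j-1}+1$ and $b_j=a_j+m$. Then $I_j=\{j-1,j\}$ for $j\ge2$, and (3.3) and (3.5) give $\sum_j\operatorname{res}(x^{a_j})^2=O(G^2R^2)$. Accuracy $\varepsilon$ is reached within $O(m/\varepsilon^2)$ steps. Running $m$ subgradient evaluations concurrently is thus slower in the worst case, by a factor of order $m$, than running one at a time.
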